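# Synchronous Observers Make Quantifier-Free Induction Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety properties of synchronous programs are usually verified by adding an observer and checking an induction whose proof obligations are quantifier-free. The completeness theorem of synchronous dynamic logic (SDL), like Cook's, instead uses quantified invariants and all of first-order arithmetic. We prove that the quantifier-free method is complete.

We consider sequential programs of SDL over the integers, with $+,-,\cdot$, integer division and quantifier-free tests. They may be nondeterministic and have arbitrary initial values, but they read no unbounded inputs during a run. Every such program, with a quantifier-free precondition, has a deterministic, loop-free observer and an inductive invariant made of polynomial inequalities whose projection is exactly the reachable set. The observer's initial values depend on the initial state, and are numerals when that state is fixed. Hence the safety fragment of SDL with observers is complete relative to quantifier-free arithmetic.

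For fixed initial states and pure signals, we also prove that nondeterministic programs can be determinized with a constant number of arithmetic operations per reaction. Deterministic observers are therefore complete as assume–guarantee contracts. This fails if they cannot divide.

## 1 Introduction

A synchronous program runs in discrete instants and does a bounded amount of work in each. Two devices are standard for proving its safety properties. An *observer* runs alongside the program and records information without disturbing it [2]. An *induction* over one or a few reactions then reduces the property to quantifier-free formulas for an SMT solver [3].

Zhang's synchronous dynamic logic [1] is a deductive framework for such programs. Its proof trees end in arithmetic formulas that are meant for a solver, and its calculus is presented with a relative completeness theorem in the sense of Cook [4]. The invariants behind such a theorem describe whole computations by means of quantifiers. The theorem therefore does not say whether observers and quantifier-free induction can prove every true safety property.

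A small example shows the difficulty. Starting from $x=1$ and $t=0$, the program

$$(x:=2x\,.\,t:=t+1\,.\,\epsilon)^*\ ;\ (t>0?\,.\,x:=x/2\,.\,t:=t-1\,.\,\epsilon)^*$$

has the postcondition $t=0\to x=1$. An invariant for the first loop must hold at every $(t,2^t)$ and fail at every $(t,2^{t+1})$. No Boolean combination of polynomial inequalities in $t$ and $x$ does this. An observer could store $2^t$, or the entire run, but the invariant must then certify what the observer has stored. Any witnesses for that certificate must also be updated in a bounded number of operations. Moreover, the update must work from every state that satisfies the invariant, whether or not a run produces it.

In this paper we show that this regress can be closed. For sequential integer programs with quantifier-free tests, we prove the following.

1. **Exact invariants (Theorem 4.2).** For each quantifier-free precondition there are an observer and an inductive invariant, built from polynomial inequalities, whose projection is the reachable set. The observer executes a fixed list of assignments over $+,-,\cdot,/$ in each reaction. Its initial values may depend on the initial state.
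2. **Quantifier-free completeness (Theorem 4.3).** With observers, every valid formula $\psi\to[p]\phi$ or $\psi\to[p]\Box\phi$ with quantifier-free $\psi,\phi$ has a proof whose invariants and arithmetic leaves are all quantifier-free.
3. **Determinization (Theorem 5.1).** If the initial state is fixed, a deterministic observer decides at each instant whether the pure signals seen so far are a behaviour of the program. This gives complete rules for assume–guarantee reasoning and for refinement. Division is necessary here (Proposition 5.3).

These results concern the existence of proofs. Validity of quantifier-free nonlinear integer formulas remains undecidable, and our observers hold numbers with exponentially many bits.

Sect. 2 recalls the part of SDL that we need. Sect. 3 defines observers and describes what they can compute. Sect. 4 treats soundness and completeness, and Sect. 5 treats modular verification. Sect. 6 discusses related work and Sect. 7 concludes. The longer proofs are in the appendices.

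## 2 Synchronous Dynamic Logic

*Terms* are built from integer variables and numerals with $+,-,\cdot,/$. Division rounds down, and $a/0=0$. We write $a\bmod b$ for $a-b\cdot(a/b)$. A *quantifier-free* (QF) formula is a Boolean combination of comparisons of terms.

The term $(a^2+a+1)/(a^2+1)$ equals $1$ if $a\ge0$ and $0$ otherwise. So the truth value $\chi(\phi)\in\{0,1\}$ of a QF formula is a term, and so is any definition by finitely many QF cases.

**Definition 2.1 (Programs).** A *macro event* $\alpha$ is a finite sequence of QF tests $\phi?$ and assignments $x:=e$, closed by $\epsilon$. It is executed in one reaction. Programs are given by
$$p::=\mathbf 1\mid\mathbf 0\mid\alpha\mid p;p\mid p\cup p\mid p^*.$$

These are the closed sequential programs of [1] with QF tests. In [1], parallel programs are verified by rewriting them into sequential ones, and Sect. 4 applies after such a rewriting.

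We write $z$ for the tuple of program variables. A *trace* of $p$ lists the initial state and the state after each macro event of a complete execution. The formula $[p]\phi$ says that $\phi$ holds at the end of every trace from the current state. The formula $[p]\Box\phi$ says that $\phi$ holds throughout every such trace.

**Definition 2.2 (Control Graph).** Each occurrence $r$ of a subprogram has two locations, $\mathrm{in}(r)$ and $\mathrm{out}(r)$. It contributes the following edges, which are *silent* unless labelled.

- For $r=\alpha$: an edge $\mathrm{in}(r)\to\mathrm{out}(r)$ labelled $\alpha$. For $\mathbf 1$ this edge is silent, and for $\mathbf 0$ it is absent.
- For $r=r_1;r_2$: the edges $\mathrm{in}(r)\to\mathrm{in}(r_1)$, $\mathrm{out}(r_1)\to\mathrm{in}(r_2)$ and $\mathrm{out}(r_2)\to\mathrm{out}(r)$.
- For $r=r_1\cup r_2$: the edges $\mathrm{in}(r)\to\mathrm{in}(r_i)$ and $\mathrm{out}(r_i)\to\mathrm{out}(r)$, for $i=1,2$.
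- For $r=r_1^*$: the edges $\mathrm{in}(r)\to\mathrm{in}(r_1)$, $\mathrm{out}(r_1)\to\mathrm{in}(r)$ and $\mathrm{in}(r)\to\mathrm{out}(r)$.

A configuration $(\ell,z)$ is *reachable from* $\psi$ if some path from $\mathrm{in}(p)$ to $\ell$ can be executed from a state satisfying $\psi$ and ends in $z$.

The traces of $p$ are exactly the executions of paths from $\mathrm{in}(p)$ to $\mathrm{out}(p)$.

## 3 Observers

### 3.1 Syntax of Observers

**Definition 3.1 (Observers).** An *observer* for $p$ consists of:

- fresh variables $g$;
- a QF *initial condition* $\theta(z,g)$ such that every $z$ has some $g$ with $\theta(z,g)$;
- a finite sequence $\gamma$ of assignments to variables of $g$, whose terms may read $z$ and $g$.

The program $p^\gamma$ is obtained by inserting $\gamma$ before every $\epsilon$ of $p$.

Thus an observer never blocks, makes no choices during a run, and contains no loop. We use simultaneous assignments as abbreviations, implemented with temporary observer variables.

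### 3.2 Computations within One Reaction

We write $\mathrm{TC}^0$ for the functions computed by logtime-uniform threshold circuits of constant depth and polynomial size. Integers are written in binary unless we say otherwise. We use two published facts.

- **(T1)** The class is closed under composition and under polynomially many parallel applications. It contains comparison, integer division, and the sum and product of a list of integers [7].
- **(T2)** On inputs of length $K$, the bits of a $\mathrm{TC}^0$ function are defined by a first-order formula with majority quantifiers over $(\{0,\dots,K-1\},<,+,\times)$ and the input bits. Output positions are written as tuples [6, 7].

**Definition 3.2 (Power Terms).** A *power term* is a term that may also use a distinguished variable $K$ and the unary operation $V\mapsto V^K$.

**Proposition 3.1 (Power Terms).** For every $f:\mathbb Z^d\to\mathbb N$ in $\mathrm{TC}^0$ there are a power term $\tau$ and a number $K_0$ such that $\tau(K,x)=f(x)$ whenever $K\ge K_0$ and all $|x_j|<2^K$.

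This is a variant of a basis theorem of Volkov [8]. His terms contain bitwise conjunction, which SDL lacks, so we give a full proof in Appendix A.

SDL lacks powers too. The next proposition supplies them from a few variables that can be both maintained and certified.

**Proposition 3.2 (Seeds).** For all $c\ge1$ and $K_0\ge2$ there are a QF formula $\mathit{Seed}(s)$ in a tuple $s$ of eleven variables, terms $K(s)$ and $\mathit{pow}(s,V)$, and a tuple of terms $\mathit{next}(s)$ with the following properties. We call the solutions of $\mathit{Seed}$ *seeds*.

1. Every seed has $K(s)\ge K_0$, and there are seeds with arbitrarily large $K(s)$.
2. If $s$ is a seed, then $\mathit{next}(s)$ is a seed and $K(\mathit{next}(s))=2K(s)$.
3. If $s$ is a seed and $|V|\le2^{K(s)^c}$, then $\mathit{pow}(s,V)=V^{K(s)}$.

Items 2 and 3 hold for *every* integer solution of $\mathit{Seed}$, which is what an inductive invariant needs. A seed consists of a solution of a Pell equation, which provides the powers, and a rational point on an elliptic curve, which bounds the size of that solution. The point is updated by doubling and needs no further certificate. The proof is in Appendix B.

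**Corollary 3.3.** Given finitely many $\mathrm{TC}^0$ functions $f$, one can choose $c$, $K_0$ and ordinary terms $\hat f$ such that $\hat f(s,x)=f(x)$ whenever $s$ is a seed and all $|x_j|<2^{K(s)}$.

*Proof.* Take the power terms of Proposition 3.1 and a common $K_0\ge2$. By induction on these terms, there is a $c$ such that every subterm has absolute value at most $2^{K^c}$ on such arguments. Replace $K$ by $K(s)$ and each $V^K$ by $\mathit{pow}(s,V)$. ∎

From now on, $2^{K(s)}$ inside a formula abbreviates $\mathit{pow}(s,2)$.

## 4 Soundness and Quantifier-Free Completeness

We use propositional reasoning and the following rules of [1].

- The equivalences for tests, assignments, $\epsilon$, $\mathbf 1$ and $\mathbf 0$. They turn $[\alpha]\phi$ into a QF formula when $\phi$ is QF.
- The equivalences $[p;q]\phi\leftrightarrow[p][q]\phi$ and $[p\cup q]\phi\leftrightarrow[p]\phi\wedge[q]\phi$.
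- Generalization: from $\phi\to\phi'$ infer $[p]\phi\to[p]\phi'$.
- Induction: from $I\to[p]I$ infer $I\to[p^*]I$.

**Definition 4.1 (Observer Proofs).** Let $\psi,\phi$ be QF formulas in $z$. An *observer proof* of $\psi\to[p]\phi$ consists of an observer $(\theta,\gamma)$ and a derivation of
$$\psi\wedge\theta\to[p^\gamma]\phi$$
by these rules. No formula in the derivation may contain a quantifier, and its only arithmetic axioms are valid QF formulas.

An observer proof of $\psi\to[p]\Box\phi$ is an observer proof of
$$\psi\wedge b=\chi(\phi)\ \to\ [\,p^{\,b:=b\cdot\chi(\phi)}\,]\ b=1,\tag{1}$$
where $b$ is a fresh variable.

### 4.1 Soundness

**Theorem 4.1 (Soundness).** A formula with an observer proof is valid.

*Proof.* The listed rules are the usual sound rules of dynamic logic. Every trace of $p$ extends to a trace of $p^\gamma$ that starts in $\theta$ and agrees with it on $z$. Finally, the flag $b$ in (1) equals $1$ exactly when $\phi$ has held at every state so far. So (1) is valid if and only if $\psi\to[p]\Box\phi$ is. ∎

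### 4.2 Completeness

Completeness rests on the following theorem, which does not mention the property to be proved.

**Theorem 4.2 (The Main Theorem).** Let $p$ be a program as in Definition 2.1 and let $\psi$ be QF. There are an observer $(\theta,\gamma)$ and, for each location $\ell$, a Boolean combination $I_\ell(z,g)$ of polynomial inequalities such that:

- **(a)** $\psi\wedge\theta\to I_{\mathrm{in}(p)}$ is valid;
- **(b)** $I_\ell\to I_{\ell'}$ is valid for each silent edge $\ell\to\ell'$, and $I_\ell\to[\alpha^\gamma]I_{\ell'}$ is valid for each edge $\ell\to\ell'$ labelled $\alpha$;
- **(c)** $I_\ell(z,g)$ implies that $(\ell,z)$ is reachable from $\psi$.

If $\psi$ has exactly one solution, then $\theta$ can be taken to set $g$ to numerals.

By (a)–(c), the projection of $I_\ell$ to $z$ is exactly the reachable set at $\ell$. So $I_\ell\to\phi$ is valid for every property $\phi$ of the reachable states. This includes states on runs that never terminate.

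In the proof, $\theta$ asks for a seed whose $K(s)$ is at least a given term in $z$, and sets the remaining variables to terms. Such values always exist by Proposition 3.2(1). The requirement on $\theta$ in Definition 3.1 therefore adds no proof obligation that depends on the program.

**Theorem 4.3 (Quantifier-Free Completeness).** Let $p$ be a program as in Definition 2.1 and let $\psi,\phi$ be QF. Each of $\psi\to[p]\phi$ and $\psi\to[p]\Box\phi$ is valid if and only if it has an observer proof.

Both theorems are proved in Appendix C. Observers cannot be dropped: without auxiliary variables, even arbitrary decidable assertions are insufficient [5].

## 5 Observers in Modular Verification

In Sect. 4 an observer reads all the variables of a program. A contract between two components should read only the signals that they exchange. Such a contract cannot see the nondeterministic choices made inside a component.

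### 5.1 Determinization

Let $\Sigma$ be the finite set of joint statuses of some pure signals. A *component* is a program with a fixed initial state in which each macro event carries a letter of $\Sigma$. The letter gives the statuses in the instant in which the event is executed. An event that ignores a signal is written as a choice between labelled copies.

The *behaviours* $L(p)\subseteq\Sigma^*$ are the words along executable paths from $\mathrm{in}(p)$, complete or not.

A *monitor* $O$ has integer variables initialized by numerals, a sequence $\gamma_\sigma$ of assignments for each $\sigma\in\Sigma$, and a QF formula $\mathit{ok}$. All of these mention only the monitor's own variables. Its language $L(O)$ consists of the words after which $\mathit{ok}$ holds. The program $p^O$ is obtained by inserting $\gamma_\sigma$ into each macro event labelled $\sigma$ and then forgetting the labels.

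**Theorem 5.1 (Determinization).** For every component $p$ there is a monitor $O_p$ with $L(O_p)=L(p)$.

Thus a constant number of arithmetic operations per instant suffices to follow all runs of $p$, although there may be exponentially many, each with its own data.

### 5.2 Contracts and Refinement

Let $p,q$ be components with disjoint variables. We compose them in lock step, requiring them to agree on the letter in each instant. Causality analysis is a separate question that we do not treat. A QF property $\phi$ of the variables of $q$ *holds in the composition* if it holds in every state that $q$ can reach along a word of $L(p)$.

A *contract* for $\phi$ is a monitor $O$ such that $\mathit{ok}$ holds in all reachable states of $p^O$, and $\mathit{ok}\to\phi$ holds in all reachable states of $q^O$.

**Corollary 5.2 (Completeness of Contracts).** Let $p,q$ be components with disjoint variables.

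1. The property $\phi$ holds in their composition if and only if it has a contract.
2. $L(q)\subseteq L(p)$ if and only if $\mathit{ok}$ holds in all reachable states of $q^{O_p}$.

Each of these invariance statements, when true, follows from a QF inductive invariant with an observer initialized by numerals.

*Proof.* The state of a monitor depends only on the word read. So a contract satisfies $\mathit{ok}$ after every word of $L(p)$, and then $\phi$ holds in the composition. Conversely, if $\phi$ holds in the composition, then $O_p$ is a contract. Item 2 follows directly from Theorem 5.1, and the last sentence follows from Theorem 4.2. ∎

**Proposition 5.3 (Division Is Necessary).** There are two components with only linear terms, and a property that holds in their composition, for which no contract without division exists. This remains true if monitors may use conditional assignments.

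Theorem 5.1 and Proposition 5.3 are proved in Appendix C.

## 6 Related Work

### 6.1 Completeness and Auxiliary Variables

The closest earlier result is due to Apt, Bergstra and Meertens [5]. They showed that decidable assertions are incomplete for partial correctness, but become complete with an auxiliary counter. Theorem 4.2 replaces arbitrary decidable assertions by polynomial inequalities, while the auxiliary code stays loop-free and within the term language of the program.

History and prophecy variables are classical tools for refinement [15]. They have also been used to remove quantifiers from array invariants [16]. Our observers do not predict the future, even in Corollary 5.2(2).

If auxiliary values could be guessed afresh at each step, the Davis–Putnam–Robinson–Matiyasevich theorem [11] would give QF invariants at once. Each step would then carry a $\forall\exists$ obligation that a suitable guess exists. Theorem 4.2 removes these obligations by computing the next witnesses from the current ones with terms.

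### 6.2 Arithmetic Terms and Diophantine Definitions

Mazzanti [17] proved that arithmetic with exponentiation generates all Kalmár elementary functions. Theorem 4.3 would follow quickly from this if the term language contained exponentiation. Volkov [8] gave a basis for uniform $\mathrm{TC}^0$ that contains bitwise conjunction and $2^{\lfloor\log_2x\rfloor^2}$.

Bertoni, Mauri and Sabadini [18] showed that unit-cost multiplication and division give the power of polynomial space in polynomial time. Simulations of that kind have polynomial overhead, whereas a synchronous observer may spend only constant time per instant.

Two known devices appear in Appendix A. Manders and Adleman [19] used Chinese remaindering modulo high prime powers to encode sums of chosen weights. The evaluation of a fixed polynomial by a constant number of operations with division is due to Bshouty; see [20].

Quotients of heights on an elliptic curve, combined with Pell equations, appear in the recent proof of the single-fold conjecture [9], as discussed by Cantone and Omodeo [10]. We claim no priority for that idea. Uniqueness of witnesses does not by itself give a way to update them. The additional content of Proposition 3.2 is that the whole solution set is closed under an update by terms.

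## 7 Conclusion and Future Work

For the sequential integer programs of SDL with QF tests, observers and one-step quantifier-free induction prove every valid safety formula with QF pre- and postconditions. For components with fixed initial states and pure signals, deterministic monitors suffice as contracts.

Two questions remain open. The first is whether Theorem 4.2 extends to programs that read an unbounded integer in every instant. Our seeds grow at a fixed rate, so such an input can overtake them. The second is whether observers without division suffice in Theorem 4.2 when the program itself does not divide.

## References

1. Y. Zhang. A dynamic logic for verification of synchronous models based on theorem proving. arXiv:2104.03681, 2021.
2. N. Halbwachs, F. Lagnier, P. Raymond. Synchronous observers and the verification of reactive systems. AMAST 1993.
3. G. Hagen, C. Tinelli. Scaling up the formal verification of Lustre programs with SMT-based techniques. FMCAD 2008.
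4. S. A. Cook. Soundness and completeness of an axiom system for program verification. SIAM J. Comput. 7, 1978.
5. K. R. Apt, J. A. Bergstra, L. G. L. T. Meertens. Recursive assertions are not enough – or are they? Theoret. Comput. Sci. 8, 1979.
6. D. A. M. Barrington, N. Immerman, H. Straubing. On uniformity within NC¹. J. Comput. Syst. Sci. 41, 1990.
7. W. Hesse, E. Allender, D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. J. Comput. Syst. Sci. 65, 2002.
8. S. Volkov. Finite bases with respect to the superposition in classes of elementary recursive functions. Dissertation, arXiv:1611.04843.
9. OpenAI. Single-fold Diophantine representations. Preprint, github.com/openai/math, 2026.
10. D. Cantone, E. G. Omodeo. On the proof of the Diophantine singlefold-ness conjecture: canonical height quotients and exact witness transfer. arXiv:2611.38234, 2026.
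11. M. Davis. Hilbert's tenth problem is unsolvable. Amer. Math. Monthly 80, 1973.
12. J. H. Silverman. *The Arithmetic of Elliptic Curves*, 2nd ed. Springer, 2009.
13. J. E. Cremona. *Algorithms for Modular Elliptic Curves*, 2nd ed. Cambridge University Press, 1997.
14. R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris 316, 1993.
15. M. Abadi, L. Lamport. The existence of refinement mappings. Theoret. Comput. Sci. 82, 1991.
16. M. Mann, A. Irfan, A. Griggio, O. Padon, C. Barrett. Counterexample-guided prophecy for model checking modulo the theory of arrays. TACAS 2021.
17. S. Mazzanti. Plain bases for classes of primitive recursive functions. Math. Logic Quart. 48, 2002.
18. A. Bertoni, G. Mauri, N. Sabadini. Simulations among classes of random access machines and equivalence among numbers succinctly represented. Ann. Discrete Math. 25, 1985.
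19. K. Manders, L. Adleman. NP-complete decision problems for binary quadratics. J. Comput. Syst. Sci. 16, 1978.
20. K. Lürwer-Brüggemeier, M. Ziegler. On faster integer calculations using non-arithmetic primitives. Unconventional Computation 2008.

## Appendix A: Proof of Proposition 3.1

In Appendices A and B, fractions are exact and rounding is written explicitly. In this appendix all objects depend on $K$, and all claims are made for sufficiently large $K$.

An *exponent* is a polynomial in $K$ with coefficients in $\mathbb N$. If $n$ is an exponent, then $V^n$ is a power term.

We first construct constants, and then use them to evaluate circuits.

**Lemma A.1 (Constants).** If $C(K)\in\mathbb N$ is a $\mathrm{TC}^0$ function of $K$ written in unary, then $C(K)$ is the value of a power term in $K$ alone.

*Proof.* **Step 1: polynomials that power terms can evaluate.** The *norm* of a polynomial is the sum of the absolute values of its coefficients. Call an integer polynomial in a fixed number of variables *tame* if:

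- its degree is at most $K^{O(1)}$ and its norm is at most $2^{K^{O(1)}}$;
- one power term evaluates it at all integer points.

Variables, numerals and $K$ are tame. Tame polynomials are closed under $+,-,\cdot$, substitution, and raising to an exponent. For an exponent $n\ge2$, the polynomials $X^{n-1}$ and $G_n(X)=\sum_{e<n}X^e$ are tame, by exact division and a case distinction.

Let $m<n$ be exponents with $n\ge 2$, and let $F(T,X)$ be tame. Write $\langle F\rangle_{T,m,n}$ for the sum of the coefficients of those $T^e$ with $e\equiv m\pmod n$. We claim that this polynomial in $X$ is tame.

Given an integer point $x$, let $f_0,\dots,f_{n-1}$ be these sums for the $n$ residue classes. Let $H=(2+\sum x_j^2)^{n'}$, where the exponent $n'$ is so large that $H$ exceeds the norm of $F(T,x)$. Put $B=2H+1$. Then
$$\bigl(F(B,x)+H\,G_n(B)\bigr)\bmod(B^n-1)=\sum_{e<n}(f_e+H)B^e,$$
because the two sides are congruent and every digit $f_e+H$ lies in $[1,B-2]$. To obtain $f_m$, divide by $B^m$ rounding down, reduce modulo $B$, and subtract $H$. This proves the claim.

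Let $\mathcal A$ consist of the rational polynomials $F/D$, where $F$ is tame and $D$ is a positive tame constant. The class $\mathcal A$ is closed under $+,-,\cdot$, raising to an exponent, and $\langle\cdot\rangle$.

**Step 2: tables at roots of unity.** Fix a positive power $N$ of $K$ with $C(K)<2^N$, and let $\omega=e^{2\pi\mathrm i/N}$. Call $f:\{0,\dots,N-1\}^d\to\mathbb C$ *tabulated* if for every constant $c$ there is an $F\in\mathcal A$ such that
$$\bigl|F(\mathrm i,\omega^{j_1},\dots,\omega^{j_d})-f(j_1,\dots,j_d)\bigr|\le2^{-K^c}\quad\text{for all }j_1,\dots,j_d.$$

Tabulated functions are bounded by $2^{K^{O(1)}}$. They include $\mathrm i$, $\omega^j$, $\omega^{-j}$, $G_N(2\omega^j)$ and the constants of $\mathcal A$. They are closed under $+,-,\cdot$ and under renaming and identifying arguments. They are also closed under summation over an argument, since
$$\sum_{j<N}F(\omega^j)=N\langle F\rangle_{X,0,N}.$$

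They have one further closure property:

> (∗) If $f$ is real and tabulated, and $K^{-b}\le|f|\le K^b$ for a constant $b\in\mathbb N$, then $\chi(f<0)$ is tabulated.

To see this, fix $c$ and put $m=K^{4b+c+1}$. Define
$$M(U)=\sum_{k\le m}\binom{2m}kU^k(1-U)^{2m-k}=\bigl\langle(1-U+UT)^{2m}G_{m+1}(T)\bigr\rangle_{T,m,3m+1}.$$
The second expression shows that $M(F)\in\mathcal A$ whenever $F\in\mathcal A$.

The function $u=(1+fK^{-b})/2$ takes values in $[0,1]$, at distance at least $K^{-2b}/2$ from $1/2$. Hoeffding's inequality gives
$$|M(u)-\chi(f<0)|\le\exp(-K^{c+1}).$$
The polynomial $M$ has degree at most $2m$ and norm at most $3^{2m}$, so it is $2^{O(m)}$-Lipschitz on the complex disc $|U|\le2$. Choose $F\in\mathcal A$ approximating $u$ within $2^{-Km}$. Then $M(F)$ approximates $\chi(f<0)$ within $2^{-K^c}$. This proves (∗).

**Step 3: the index is tabulated.** Put $\vartheta_j=2\pi j/N$. The function
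$$\Delta(k,j)=\sin\vartheta_k+\sin(\vartheta_j-\vartheta_k)-\sin\vartheta_j=4\sin\frac{\pi k}N\,\sin\frac{\pi(j-k)}N\,\sin\frac{\pi j}N$$
is tabulated, by its first expression. By the second, it is at least $32N^{-3}$ when $0<k<j$, and at most $0$ otherwise. Applying (∗) to $N^{-3}-\Delta$ shows that $\chi(0<k<j)$ is tabulated.

Similarly, $1-\cos\vartheta_j$ vanishes at $j=0$ and is at least $8N^{-2}$ elsewhere. So $\chi(j\ne0)$ is tabulated, and therefore so is
$$j=\chi(j\ne0)+\sum_k\chi(0<k<j).$$

**Step 4: definable relations are tabulated.** If $f$ is tabulated, integer-valued and bounded by $K^{O(1)}$, then (∗) applied to $1/2-f$ tabulates $\chi(f>0)$. This handles polynomial inequalities in the indices and $K$. Boolean connectives are polynomials in truth values. An existential or majority quantifier is a sum followed by a comparison.

By (T2), the $j$-th bit $\beta(j)$ of $C(K)$ is therefore tabulated. Here the base-$K$ digits of $j$ are introduced by existential quantifiers.

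**Step 5: assembling the bits.** The relation $N\mid k+hj$ is expressed by $\exists r<N\,(k+hj=rN)$. So the following are tabulated in turn, with all sums running over $\{0,\dots,N-1\}$:
$$\omega^{-hj}=\sum_k\chi(N\mid k+hj)\,\omega^k,\qquad2^j=\frac1N\sum_hG_N(2\omega^h)\,\omega^{-hj},\qquad C(K)=\sum_j\beta(j)2^j.$$

Thus some $F(J)\in\mathcal A$ satisfies $|F(\mathrm i)-C(K)|<1/2$. The real part of $F(\mathrm i)$ is $\langle F\rangle_{J,0,4}-\langle F\rangle_{J,2,4}$. This is a quotient $U/D$ of tame constants with $D>0$, and $C(K)=\lfloor(2U+D)/(2D)\rfloor$. ∎

In the rest of this appendix, $p$ denotes a prime.

**Lemma A.2 (Sums over Residues).** Let $P,n$ be exponents. Let $w(p,r)\in\mathbb N$, for $p\le P$ and $0\le r<p$, be a $\mathrm{TC}^0$ function of $p$, $r$ and unary $K$. Then one power term computes
$$\sum_{p\le P}w(p,\,x\bmod p)\qquad\text{for all }0\le x<2^n.$$

*Proof.* Let $W=1+\sum_{p,r}w(p,r)$. Choose an exponent $e$ that takes even values and satisfies $2^e>PW$. Put
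$$M=\prod_{p\le P}p^e,\qquad c(p,r)=\Bigl\lceil\frac{w(p,r)\,p^e}W\Bigr\rceil,\qquad F(X)=\sum_{p,r}c(p,r)\,\frac M{p^e}\,\bigl(1-(X-r)^{(p-1)e}\bigr)^e.$$

At an integer $x$, the last factor is $1$ modulo $p^e$ if $x\equiv r\pmod p$. Otherwise it is $0$ modulo $p^e$, by Fermat's little theorem. Hence $F(x)\equiv R\pmod M$, where
$$R=\sum_pc(p,\,x\bmod p)\,\frac M{p^e}.$$
By the choice of $c(p,r)$,
$$\frac{WR}M=\sum_pw(p,\,x\bmod p)+\eta,\qquad0\le\eta\le\frac{PW}{2^e}<1.$$
The sum on the right is at most $W-1$. So $R<M$, and the sum equals $\lfloor WR/M\rfloor$.

Since $e$ is even, $F(x)\ge0$. Choose $Z=2^{n'}$, with an exponent $n'$ so large that $F(x)<Z-x$ for all $0\le x<2^n$. Then $F(x)=F(Z)\bmod(Z-x)$. The required sum is therefore
$$\left\lfloor\frac{W\cdot\bigl((F(Z)\bmod(Z-x))\bmod M\bigr)}M\right\rfloor.$$
By (T1), the numbers $W$, $M$, $Z$ and $F(Z)$ are $\mathrm{TC}^0$ functions of unary $K$. Lemma A.1 turns them into power terms. ∎

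*Proof of Proposition 3.1.* Pack the arguments into the power term
$$X=\sum_{j<d}(x_j+2^K)\,2^{(K+1)j}.$$
Then $0\le X<2^n$, where $n=d(K+1)$. Let $\Pi_0$ be the product of the first $n$ primes. Since $\Pi_0\ge2^n$,
$$X=\Bigl(\sum_{p\mid\Pi_0}(X\bmod p)\,(\Pi_0/p)^{p-1}\Bigr)\bmod\Pi_0.$$
By (T1), a uniform constant-depth threshold circuit therefore computes $f(x)$ from the input bits $\chi(X\bmod p=r)$, where $p\mid\Pi_0$ and $r<p$. Number its gates within $\{1,\dots,S\}$ for an exponent $S\ge n$.

Evaluate the circuit in rounds. In round $0$ the input gates have their values and all other gates are false. In each later round, every gate is recomputed from the preceding round. An input gate is treated as an OR gate whose only predecessor is itself. After a constant number $\delta$ of rounds, all values are correct and remain so.

Let $p_j>S$ be the $(S+j)$-th prime, and put $\Pi=\prod_{j\le S}p_j$. All these primes are bounded by an exponent $P$. Define
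$$E_g=\sum_{j\text{ a successor of }g}(\Pi/p_j)^{p_j-1},\qquad X_t=\sum_{g\text{ true in round }t}E_g.$$
Then $X_t\bmod p_j$ is the number of predecessors of gate $j$ that are true in round $t$. This number determines the value of $j$ in round $t+1$.

Consequently, each of the following is a sum of the form in Lemma A.2:

- $X_0$ as a function of $X$, where $w(p,r)=E_g$ for the input gate $g$ belonging to $(p,r)$;
- $X_{t+1}$ as a function of $X_t$, where $w(p_j,r)=E_j$ if $r$ true predecessors make gate $j$ true;
- $f(x)$ as a function of $X_\delta$, where $w(p_j,r)$ is the sum of the place values of the output bits taken from gate $j$, if $r$ true predecessors make it true.

All other weights are $0$. The weights are in $\mathrm{TC}^0$ by uniformity and (T1), and every $X_t$ is at most $2^{K^{O(1)}}$. Composing these $\delta+2$ power terms with the packing term gives $\tau$. ∎

## Appendix B: Proof of Proposition 3.2

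### B.1 Pell Equations

Define integer polynomials $x_k,y_k$ by
$$x_k(A)+y_k(A)\sqrt{A^2-1}=\bigl(A+\sqrt{A^2-1}\bigr)^k.$$
For $A\ge2$ we use the following facts. Item (P4) is immediate from the definition, and the others are standard [11, §2].

- **(P1)** The solutions in $\mathbb N$ of $x^2-(A^2-1)y^2=1$ are the pairs $(x_k(A),y_k(A))$ with $k\ge0$.
- **(P2)** $y_k(A)\equiv k\pmod{A-1}$. Modulo $A-V$, we have $x_k(A)\equiv x_k(V)$ and $y_k(A)\equiv y_k(V)$.
- **(P3)** $A^k\le x_k(A)\le(2A)^k$ and $0\le y_k(A)<x_k(A)$. Moreover, $x_k(A)$ increases with $k$.
- **(P4)** $x_{kd}(A)=x_k(x_d(A))$ and $y_{kd}(A)=y_k(x_d(A))\,y_d(A)$.
- **(P5)** $V^k\equiv x_k(A)+(V-A)\,y_k(A)\pmod{2AV-V^2-1}$.

By (P2), a solution reveals its index only modulo $A-1$. To determine the index exactly, we need an upper bound on the solution. An elliptic curve provides it.

### B.2 Certified Points

The rational points of the curve $\eta^2+\eta=\xi^3-\xi$ form an infinite cyclic group generated by $P=(0,0)$ [13, curve 37A]. For $n\ne0$, let $\xi_n$ be the abscissa of $nP$. Thus $\xi_1=0$, and $\xi_n=\xi_m$ if and only if $n=\pm m$.

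If $\xi_n=a/b$ in lowest terms with $b>0$, put $H_n=\max(|a|,b)$. By the Néron–Tate theorem [12, VIII.9.3], there are absolute constants $\lambda,\kappa>0$ such that
$$|\log H_n-\lambda n^2|\le\kappa.\tag{2}$$

Put $\Phi(\xi,t)=(\xi t+1)^2-\xi-t$. For $\xi=\xi_n$ and $t=\xi_m$ with $n\ne\pm m$, the chord and tangent law gives
$$\xi_{n+m}+\xi_{n-m}=\frac{2(\xi+t)(\xi t-1)+1}{(\xi-t)^2},\qquad\xi_{n+m}\,\xi_{n-m}=\frac{\Phi(\xi,t)}{(\xi-t)^2},\qquad\xi_{2n}=\frac{\xi^4+2\xi^2-2\xi+1}{4\xi^3-4\xi+1}.\tag{3}$$
These are the formulas of [12, III.2.3 and the proof of VIII.6.2] for $(\eta+\frac12)^2=\xi^3-\xi+\frac14$.

A *certified point* is an integer tuple $(a,b,u,v,a_1,b_1,a_2,b_2)$ such that
$$b,b_1,b_2>0,\qquad ua+vb=1,\qquad\frac{a_1}{b_1}\ne\frac{a_2}{b_2},\qquad\Phi\Bigl(\frac ab,\frac{a_i}{b_i}\Bigr)=0\quad(i=1,2).$$
After clearing denominators, this is a QF condition. We write
$$H=\max(|a|,b),\qquad H^+=\max(|a_1|,b_1,|a_2|,b_2),\qquad\rho=H^+/H.$$

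**Lemma B.1.** For $n\ge2$, the roots of $\Phi(\xi_n,\cdot)$ are $\xi_{n-1}$ and $\xi_{n+1}$. Every certified point has an *index* $n\ge2$ with
$$a/b=\xi_n,\qquad\{a_1/b_1,\,a_2/b_2\}=\{\xi_{n-1},\,\xi_{n+1}\}.$$
In particular, $H=H_n$ and $H^+\ge H_{n+1}$.

*Proof.* We have $\Phi(\xi,t)=\xi^2t^2+(2\xi-1)t+1-\xi$. The product formula in (3), with $m=n\pm1$, shows that the distinct numbers $\xi_{n\pm1}$ are roots of $\Phi(\xi_n,\cdot)$. This proves the first claim.

For a certified point, put $\xi=a/b$. The polynomial $\Phi(\xi,\cdot)$ has two distinct rational roots. So $\xi\ne0$, and the discriminant $4\xi^3-4\xi+1$ is a positive rational square. The curve can be written as $(2\eta+1)^2=4\xi^3-4\xi+1$. Hence $\xi$ is the abscissa of a rational point other than $\pm P$, that is, $\xi=\xi_n$ with $n\ge2$. The rest follows from the first claim and from $ua+vb=1$. ∎

**Lemma B.2 (Doubling).** There are a tuple of terms and an absolute constant $C_0\ge2$ with the following property. The terms map every certified point of index $n$ to a certified point of index $2n$ whose parameters $H',\rho'$ satisfy
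$$H'/C_0\ge(H/C_0)^4,\qquad C_0\rho'\le(C_0\rho)^2.$$

*Proof.* Put
$$a_i'=2(ab_i+a_ib)(aa_i-bb_i)+b^2b_i^2,\qquad b_i'=(ab_i-a_ib)^2>0.$$
By the sum formula in (3) and $\xi_{\pm1}=0$, the fractions $a_i'/b_i'$ are $\xi_{2n-1}$ and $\xi_{2n+1}$. Their numerators and denominators have absolute value at most $9(HH^+)^2$. These two fractions need not be reduced.

By (3), $\xi_{2n}=F/G$, where
$$F=a^4+2a^2b^2-2ab^3+b^4,\qquad G=4a^3b-4ab^3+b^4>0.$$
We must reduce this fraction and find new Bézout coefficients.

The two quartic forms have no common factor. Let $R>0$ be the absolute value of their resultant. Then $Ra^7$ and $Rb^7$ lie in the ideal generated by $F$ and $G$ in $\mathbb Z[a,b]$. Every monomial in the expansion of $(ua+vb)^{13}=1$ is divisible by $a^7$ or by $b^7$. So there are fixed integer polynomials $U,V$ in $a,b,u,v$ such that $UF+VG=R$ at every certified point.

It follows that $d=\gcd(F,G)=\gcd(F,G,R)$ is determined by the residues of $F$ and $G$ modulo $R$. From the same residues we can choose integers $\mu,\nu$ with $\mu F+\nu G\equiv d\pmod R$. A finite case distinction thus makes $d,\mu,\nu$ terms. With $k=(\mu F+\nu G-d)/R$, put
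$$a'=F/d,\qquad b'=G/d,\qquad u'=\mu-kU,\qquad v'=\nu-kV.$$
Then $u'a'+v'b'=1$. By Lemma B.1, the new tuple is a certified point of index $2n$.

By (2), $H'=H_{2n}\ge e^{-5\kappa}H^4$, and hence $\rho'\le9e^{5\kappa}\rho^2$. Both stated inequalities follow with $C_0=9e^{5\kappa}$. ∎

### B.3 Seeds

Let $s$ consist of $A,x,y$ and the eight variables of a certified point. Put
$$K=K(s)=y\bmod(A-1),\qquad V_0=K+2,\qquad V_{j+1}=x_K(V_j).$$
Let $A_0\ge2C_0^2$ be a sufficiently large absolute integer. We call $s$ a *seed* if:

- **(S1)** $A\ge A_0$, $x,y>0$, $x^2-(A^2-1)y^2=1$ and $K\ge K_0$;
- **(S2)** the eight variables form a certified point with $x\le H$ and $H^+\le AH$;
- **(S3)** $V_{c+1}+V_c<A$.

Conditions (S1) and (S2) are QF. We show below that (S3) can be expressed by a QF formula in their presence.

**The index is exact.** Assume (S1) and (S2). By (P1), $(x,y)=(x_k(A),y_k(A))$ for some $k\ge1$. Let $n$ be the index of the point. By (2) and Lemma B.1,
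$$\lambda(2n+1)-2\kappa\le\log(H_{n+1}/H_n)\le\log A,$$
so $n=O(\log A)$. Therefore
$$k\log A\le\log x\le\log H_n\le\lambda n^2+\kappa=O(\log^2A).$$
The implied constants are absolute, so $k<A-1$ once $A_0$ is large enough. By (P2), $k=K$.

**Condition (S3) is quantifier-free.** Assume (S1) and (S2). For $V\ge K+2$, put $X=x\bmod(A-V)$ and $Y=y\bmod(A-V)$. Let $\mathit{chk}(V)$ be the QF formula
$$V<A\ \wedge\ X^2-(V^2-1)Y^2=1\ \wedge\ Y\bmod(V-1)=K.$$
We claim that $\mathit{chk}(V)$ holds if and only if $x_K(V)<A-V$, and that in this case $X=x_K(V)$.

If $x_K(V)<A-V$, then $(X,Y)=(x_K(V),y_K(V))$ by (P2) and (P3), so the check succeeds. Conversely, a successful check gives $(X,Y)=(x_j(V),y_j(V))$ with $j\ge0$ and $j\equiv K\pmod{V-1}$. Since $K<V-1$, we have $j\ge K$. Hence $x_K(V)\le X<A-V$.

Define terms $\hat V_0=K+2$ and $\hat V_{j+1}=x\bmod(A-\hat V_j)$. The sequence $V_j$ increases, so (S3) is equivalent to $V_{j+1}<A-V_j$ for all $j\le c$. By the claim and induction on $j$, this is equivalent to $\bigwedge_{j\le c}\mathit{chk}(\hat V_j)$. This conjunction, with (S1) and (S2), is the formula $\mathit{Seed}$.

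**Proof of item 1.** Fix any $K\ge K_0$, let $A$ be large, and put $(x,y)=(x_K(A),y_K(A))$. Then (S1) and (S3) hold. Let $n\ge2$ be least with $\lambda n^2-\kappa\ge K\log(2A)$. Take a certified point of index $n$ with all three fractions reduced.

By (2) and (P3), $x\le H$. For fixed $K$ we have $n=O(\sqrt{\log A})$, so
$$H^+/H\le e^{\lambda(2n+1)+2\kappa}\le A$$
when $A$ is large. Thus (S2) holds too.

**Proof of item 2.** Put $r=c+3$ and $D=4^{r-1}$. The tuple $\mathit{next}(s)$ doubles the point $r$ times and sets
$$A'=x_D(A),\qquad x'=x_{2D}(x),\qquad y'=\frac{y\cdot y_{2D}(x)}{y_D(A)}.$$
These are terms because $D$ is a constant. By (P4), the division is exact and
$$(x',y')=(x_{2K}(A'),\,y_{2K}(A')).$$
Since $A'\ge A^D$ and $K<A-1$, we have $2K<A'-1$. So $K'=2K$, and (S1) is preserved.

For (S2), use Lemma B.2 and $H\ge x\ge A\ge2C_0^2$. After $r$ doublings,
$$H'\ge(x/C_0)^{4D}\ge(2x)^{2D}\ge x',\qquad\rho'\le(C_0A)^{2^r}\le A^{2^{r+1}}\le A^D\le A'.$$

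For (S3), we show by induction that $V_j'\le V_j^{2\cdot4^j}$. For $j=0$ this reads $2K+2\le(K+2)^2$. For the step, (P3) gives
$$V'_{j+1}\le(2V_j')^{2K}\le(V_j')^{4K}\le(V_j^K)^{2\cdot4^{j+1}}\le V_{j+1}^{2\cdot4^{j+1}}.$$
Hence $V'_{c+1}+V'_c\le2A^{2\cdot4^{c+1}}<A^D\le A'$.

**Proof of item 3.** By (P3), $V_j\ge2^{K^j}$, so (S3) gives $A>2^{K^{c+1}}$. If $1\le V\le2^{K^c}$, then $V\le V^K<A\le2AV-V^2-1$. By (P5),
$$V^K=\bigl(x+(V-A)y\bigr)\bmod(2AV-V^2-1).$$
A case distinction on the sign of $V$ and the parity of $K$ extends this term to $V\le0$. The result is $\mathit{pow}(s,V)$. ∎

## Appendix C: Proofs for Completeness and Modular Verification

We code a list as a word over a fixed alphabet, with separators between entries and with integers in signed binary. We read this word as a natural number with nonzero digits, in a base that is a power of two.

A $\mathrm{TC}^0$ function can locate the entries by counting separators. It can apply a fixed number of arithmetic operations to all entries, or to all adjacent pairs, in parallel. It can concatenate the results by summing their lengths.

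*Proof of Theorem 4.2.* For a set $S$ of locations, let $\mathrm{cl}(S)$ be its closure under silent edges. Put
$$\mathrm{Post}(S,z,z')=\mathrm{cl}\{\ell':\text{some edge }\ell\to\ell'\text{ with }\ell\in S\text{ has a label that takes }z\text{ to }z'\}.$$
A *history* is a list $(S_0,z^0),\dots,(S_t,z^t)$ such that
$$\psi(z^0),\qquad S_0=\mathrm{cl}\{\mathrm{in}(p)\},\qquad S_{i+1}=\mathrm{Post}(S_i,z^i,z^{i+1}).$$
By induction on $t$, if $\ell\in S_t$ then $(\ell,z^t)$ is reachable.

Each condition concerns one entry or two adjacent entries. So the following functions are in $\mathrm{TC}^0$. We give them the value $0$ on malformed codes.

- $\mathit{start}(z)$ is the code of the list with the single entry $(\mathrm{cl}\{\mathrm{in}(p)\},z)$.
- $\mathit{app}(h,z')$ appends $(\mathrm{Post}(S,z,z'),z')$ to the list coded by $h$, where $(S,z)$ is its last entry.
- $\mathit{end}_\ell(h,z)$ is $1$ if $h$ codes a history whose last entry is $(S,z)$ with $\ell\in S$. Otherwise it is $0$.

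Apply Corollary 3.3 to these functions.

A macro event increases bit lengths by at most a constant factor. So there is a constant $L$ with the following property for all $K\ge1$: if $0\le h<2^K$, all $|z_j|<2^K$, and a macro event of $p$ takes $z$ to $z'$, then
$$|z_j'|<2^{2^LK}\ \text{ for all }j,\qquad\mathit{app}(h,z')<2^{2^LK}.\tag{4}$$
Also choose a term $e(z)=L'(1+\sum z_j^2)$, with $L'$ so large that $\mathit{start}(z)$ and all $|z_j|$ are less than $2^{e(z)}$.

The observer has the variables $s$ and $h$. Define
$$\begin{aligned}
\theta&:\quad\mathit{Seed}(s)\ \wedge\ K(s)\ge e(z)\ \wedge\ h=\widehat{\mathit{start}}(s,z),\\
\gamma&:\quad s:=\mathit{next}^L(s)\ .\ h:=\widehat{\mathit{app}}(s,h,z),\\
I_\ell&:\quad\mathit{Seed}(s)\ \wedge\ 0\le h<2^{K(s)}\ \wedge\ \textstyle\bigwedge_j|z_j|<2^{K(s)}\ \wedge\ \widehat{\mathit{end}}_\ell(s,h,z)=1.
\end{aligned}$$
By Proposition 3.2(1), every $z$ has values satisfying $\theta$. By Corollary 3.3, in the presence of the other conjuncts of $I_\ell$, the last conjunct says exactly that $\mathit{end}_\ell(h,z)=1$. This proves (a) and (c). It also proves (b) for silent edges, because the sets $S_i$ are closed.

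Now suppose that $I_\ell(z,s,h)$ holds, and that the label of an edge $\ell\to\ell'$ takes $z$ to $z'$. By Proposition 3.2(2), the new tuple $s'$ is a seed with $K(s')=2^LK(s)$. By (4), the arguments $h,z'$ are within its range. So the observer computes $h'=\mathit{app}(h,z')$, and $h'<2^{K(s')}$.

The list coded by $h'$ is a history. Its last state is $z'$ and its last set contains $\ell'$. Hence $I_{\ell'}(z',s',h')$ holds, which proves (b).

It remains to remove division from the invariants. For each subterm $e_1/e_2$ of any $I_\ell$, add an observer variable $w$, append $w:=e_1/e_2$ to $\gamma$, and conjoin $w=e_1/e_2$ to $\theta$. In every $I_\ell$, replace the quotients by their variables, innermost first. For each new variable, conjoin to every $I_\ell$ the formula
$$(e_2=0\wedge w=0)\ \vee\ (0\le e_1-we_2<e_2)\ \vee\ (e_2<e_1-we_2\le0),$$
with inner quotients replaced in the same way.

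The new $I_\ell$ contains no division. It is equivalent to the old one together with all the equations $w=e_1/e_2$. These equations hold initially and after every macro event, so (a)–(c) persist.

Finally, if $\psi$ has a single solution $z^0$, choose $g^0$ with $\theta(z^0,g^0)$ and replace $\theta$ by $g=g^0$. ∎

*Proof of Theorem 4.3.* Theorem 4.1 gives one direction. Its proof also shows that the $\Box$ case reduces to the other one through (1). So suppose that $\psi\to[p]\phi$ is valid, and take the observer and invariants of Theorem 4.2.

We derive $I_{\mathrm{in}(r)}\to[r^\gamma]I_{\mathrm{out}(r)}$ by induction on the subprogram occurrence $r$.

- If $r$ is $\mathbf 0$, $\mathbf 1$ or a macro event, the rules reduce the goal to a QF formula. It is trivial for $\mathbf 0$, and valid by (b) in the other cases.
- If $r$ is $r_1;r_2$ or $r_1\cup r_2$, combine the two induction hypotheses with the valid QF implications for the silent edges. This uses generalization and the rule for $;$ or $\cup$.
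- If $r=r_1^*$, the induction hypothesis, the silent edges and generalization give $I_{\mathrm{in}(r)}\to[r_1^\gamma]I_{\mathrm{in}(r)}$. Apply the induction rule. Then apply generalization with $I_{\mathrm{in}(r)}\to I_{\mathrm{out}(r)}$.

By (c) and the validity of $\psi\to[p]\phi$, the QF formula $I_{\mathrm{out}(p)}\to\phi$ is valid. Together with (a) and generalization, this completes the derivation. ∎

*Proof of Theorem 5.1.* Let $B$ be the number of labelled edges of $p$. If $B=0$, then $L(p)$ contains only the empty word and the claim is trivial. So assume $B\ge1$.

The monitor keeps a list whose entries are configurations or blanks. Initially the list holds only the initial configuration. On the letter $\sigma$, each entry is replaced by $B$ entries, one for each labelled edge $\ell_1\to\ell_2$. The new entry is $(\ell_2,z')$ if all of the following hold, and is blank otherwise:

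- the old entry is a configuration $(\ell,z)$ with $\ell_1\in\mathrm{cl}\{\ell\}$;
- the macro event of the edge carries the letter $\sigma$;
- that macro event takes $z$ to $z'$.

By induction, the list after a word $w$ has a nonblank entry if and only if $w\in L(p)$.

The updates $f_\sigma$ on codes are in $\mathrm{TC}^0$, and so is the test $\mathit{live}$ for a nonblank entry. Each entry is replaced by a word at most a constant factor longer. So there is an $L$ such that $0\le h<2^K$ implies $f_\sigma(h)<2^{2^LK}$.

Apply Corollary 3.3. Initialize $h$ to the code of the initial list, and $s$ to a seed with $h<2^{K(s)}$. Put
$$\gamma_\sigma:\ \ s:=\mathit{next}^L(s)\ .\ h:=\hat f_\sigma(s,h),\qquad\qquad\mathit{ok}:\ \ \widehat{\mathit{live}}(s,h)=1.$$
After every word, $s$ is a seed, $h<2^{K(s)}$, and $h$ codes the correct list. Hence $L(O_p)=L(p)$. ∎

*Proof of Proposition 5.3.* Use five letters $0,1,\mathsf a,\mathsf b,\mathsf c$. Both components read words of the form
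$$u_1\,\mathsf a\,u_2\,\mathsf a\cdots u_k\,\mathsf a\,\mathsf b\,v\,\mathsf c\qquad(k\ge1,\ u_i,v\in\{0,1\}^*),$$
and stop after $\mathsf c$. A binary word can be stored in a variable by starting at $1$ and executing $n:=2n$ or $n:=2n+1$ for each bit.

- The component $p$ chooses one block $u_i$ and stores it. It also stores $v$. Its event for $\mathsf c$ tests that the two are equal.
- The component $q$ guesses a word $v'$, one bit per instant, while it reads $u_1$. At each $\mathsf a$ it tests that the block just read differs from $v'$. At $\mathsf c$ it tests that $v=v'$ and sets a variable $\mathit{bad}$, initially $0$, to $1$.

All terms are linear. A complete word lies in $L(p)$ only if $v$ is one of the $u_i$, while $q$ sets $\mathit{bad}$ only if it is none of them. So $\mathit{bad}=0$ holds in the composition.

Suppose that $O$ is a contract with $d$ variables and no division. For a nonempty set $U\subseteq\{0,1\}^n$, let $g_U\in\mathbb Z^d$ be its state after a listing of $U$ followed by $\mathsf b$. For $v\in\{0,1\}^n$, the two contract conditions force $\mathit{ok}$ to hold after the continuation $v\,\mathsf c$ exactly when $v\in U$.

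Unfold $O$ symbolically along all $2^n$ continuations and along all branches of its conditionals. Every comparison that it makes tests the sign of a polynomial in the starting state. There are $2^{O(n)}$ such polynomials, each of degree $2^{O(n)}$, and their signs at $g_U$ determine $U$.

For fixed $d$, any $m$ real polynomials of degree at most $\Delta$ in $d$ variables have $O((m\Delta)^d)$ sign vectors [14]. So only $2^{O(n)}$ sets $U$ can occur. But there are $2^{2^n}-1$ of them, a contradiction for large $n$. ∎
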